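# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR $L_1$ CONVERGENCE OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reprove the theorem of Devroye and Krzyżak on the equivalence of weak, strong and exponential $L_1$ convergence of the kernel regression estimate. Sampling one point from each cell of a grid reduces the exponential bound to Hoeffding's lemma for a bounded real random variable. No martingale inequality, bounded difference inequality or variance calculation is needed. The necessity of the bandwidth conditions is also proved in full.

*AMS Subject Classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Kernel estimate; regression function; universal consistency; exponential inequality; stratified sampling.

## 1. Introduction

Consider a random pair $(X,Y)$ with values in $R^d\times[-M,M]$. Write $\mu$ for the law of $X$ and $m(x)=E(Y\mid X=x)$, choosing a Borel version with $|m|\le M$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of the pair one forms the *kernel estimate* of Nadaraya (1964) and Watson (1964) and its $L_1$ error,

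$$m_n(x)=\frac{\sum_{i=1}^n Y_iK_h(x-X_i)}{\sum_{i=1}^n K_h(x-X_i)},\qquad J_n=\int|m_n-m|\,d\mu .$$

Here $h=h_n>0$ is a deterministic bandwidth, $K_h(x)=K(x/h)$, and $0/0=0$.

Weak consistency for every $\mu$ goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) showed that the same bandwidth conditions make $P(J_n>\varepsilon)$ exponentially small. The simplest proof of this that we know is the later form of their argument in Devroye, Györfi and Lugosi (1996, Chapter 10, for classification) and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 23). These proofs first replace the random denominator by its mean, which leaves errors for the numerator and the denominator. The expected $L_1$ norms of these errors are bounded by a covering lemma, an approximation argument and a variance calculation. Finally, the norms are shown to concentrate, by the inequality of Azuma (1967) or that of McDiarmid (1989).

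For histograms there is a more direct route. The $L_1$ error of $N$ cell frequencies is a maximum of $2^N$ averages of independent variables, one for each choice of signs, so a union bound suffices when $N=o(n)$. This is the usual proof of the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner (1996, Proposition A.6.6)). Devroye (1983) carried a multinomial inequality of this kind over to kernel density estimates by approximating $K$ with step functions. But an approximation in Lebesgue measure gives no control when $\mu$ is singular.

Our observation is that the kernel need not be approximated. We evaluate the estimate at one point of each cell and bound the resulting finite sum, uniformly in the choice of points. Averaging over the points then recovers the integral. The averaging uses Jensen's inequality in the way Hoeffding (1963, Section 5) did for $U$-statistics. The normalization by $EK_h(x-X)$ and its comparison with the mass of a small set are taken from Devroye and Krzyżak (1989), but none of their results is assumed.

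Let $S_r$ be the open ball of radius $r$ about the origin. A Borel function $K$ is a *regular* kernel if, for some $B,r>0$,

$$K\ge B\,I_{S_r}\qquad\text{and}\qquad\int\sup_{y\in x+S_r}K(y)\,dx<\infty .$$

This is the condition of Devroye and Krzyżak, as used in the proof of their Lemma 1. It requires no continuity, symmetry, monotonicity or compact support.

**Theorem** (Devroye and Krzyżak (1989)). *For a regular kernel $K$ and a sequence of bandwidths $h$, the four properties below are equivalent. Each of the first three is asserted for all distributions of $(X,Y)$ with $|Y|\le M<\infty$.*

(A) *To each $\varepsilon>0$ correspond $c>0$ and $n_0$ with $P(J_n>\varepsilon)\le e^{-cn}$ for $n\ge n_0$.*

(B) *$J_n\to0$ almost surely.*

(C) *$J_n\to0$ in probability.*

(D) *$h\to0$ and $nh^d\to\infty$.*

**Remark 1** (The tools). Beyond elementary probability and integration, the proof uses two classical facts.

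* *Lusin's theorem.* For a Borel function $m$, a probability measure $\mu$ on $R^d$ and $\eta>0$, there is a compact set $G$ with $\mu(G^c)\le\eta$ such that the restriction of $m$ to $G$ is continuous.
* *Hoeffding's lemma* (Hoeffding (1963)). If $Z$ takes values in an interval of length $L$, then $Ee^{\lambda Z}\le\exp(\lambda EZ+\lambda^2L^2/8)$ for $\lambda>0$.

**Remark 2** (The exponent). With the constant $\varrho$ of Lemma 1, which depends only on the kernel, we obtain from (D) that

$$\limsup_{n\to\infty}\frac1n\log P(J_n>\varepsilon)\le-\frac{\varepsilon^2}{8M^2\varrho^2}.\tag{1}$$

The exponent is of order $\varepsilon^2$, as with the bounded difference method. The 1989 proof gives order $\varepsilon^4$.

**Remark 3** (Necessity and the uniform design). In the 1989 paper, (C) $\Rightarrow$ (D) is only sketched, with $X$ uniform on a cube and $m$ continuous. Such an example cannot serve for every regular kernel. The Appendix gives a regular kernel and bandwidths with $nh^d\to0$ for which the estimate is consistent in all examples of that form. We therefore use a Cantor-type design.

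## 2. Proof of the theorem

Put $a=r/(2\sqrt d)$ and divide $R^d$ into the cells $C_j=ah\,(j+[0,1)^d)$, $j\in Z^d$. By Lemma 1 below, there are numbers $\kappa_k\ge0$, $k\in Z^d$, independent of $h$ and with finite sum $\varrho$, such that for $x\in C_j$ and $y\in C_l$,

$$B\,I_{[j=l]}\le K_h(x-y)\le B\kappa_{j-l},\qquad \|x-y\|\le h\,(a\|j-l\|+r).\tag{2}$$

In particular $0\le K\le B\varrho$. Note also that $|m_n|\le M$, so $J_n\le 2M$.

The Borel–Cantelli lemma gives (A) $\Rightarrow$ (B), and (B) $\Rightarrow$ (C) is immediate.

**(C) implies (D).** Since $J_n$ is bounded, (C) gives $EJ_n\to0$ for every distribution. By scaling $Y$, we may take $M=1$.

Suppose that $h\ge\delta>0$ for infinitely many $n$. Let $Y$ be uniform on $\{0,1\}$ and $X=Yz$, where $0<\|z\|<r\delta$. For these $n$, every $K_h(-X_i)$ lies in $[B,B\varrho]$, so $m_n(0)\ge\sum_iY_i/(n\varrho)$. As $m(0)=0$ and $\mu(\{0\})=1/2$, we get $EJ_n\ge1/(4\varrho)$, a contradiction.

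Suppose next that $\liminf nh^d<\infty$. Lemma 2 below provides a law $\mu$ and constants $c_1,c_2>0$ such that, for infinitely many $n$,

$$\mu(x+S_{rh})\ge \frac{c_1}{n}\ \text{ for $\mu$-almost all }x,\qquad \mu(C_j)\le \frac{c_2}{n}\ \text{ for all }j.\tag{3}$$

Let $Y$ be a fair random sign independent of $X$, so that $m=0$. Fix $n$ and $x$ as in (3). Let $H$ be the event that some $X_i$ falls in $x+S_{rh}$, and put $T=\sum_iK_h(x-X_i)$. By (2) and (3), $P(H)\ge1-e^{-c_1}$ and $ET\le B\varrho c_2$.

Condition on $X_1,\dots,X_n$. On $H$, one of the signs $Y_i$ has weight at least $B/T$ in $m_n(x)$. Averaging over the other signs shows that the conditional mean of $|m_n(x)|$ is at least $B/T$. Hence, by the Cauchy–Schwarz inequality,

$$E|m_n(x)|\ge B\,E\frac{I_H}{T}\ge\frac{B\,P(H)^2}{ET}\ge\frac{(1-e^{-c_1})^2}{\varrho c_2}.$$

Integrating over $x$ contradicts $EJ_n\to0$.

**(D) implies (A).** Fix $\eta\in(0,1)$ and take $G$ from Lusin's theorem. The modulus of continuity $\omega$ of $m$ on $G$ satisfies $\omega\le2M$ and $\omega(0+)=0$. Put $p_j=\mu(C_j\cap G)$, and from now on let $j$ range over the $N$ indices with $p_j>0$. Since $G$ is bounded, (D) gives

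$$N=O(h^{-d})=o(n).$$

*One point per cell.* Fix arbitrary points $x_j\in C_j\cap G$, and set

$$F=\sum_jp_j\,|m_n(x_j)-m(x_j)|,\qquad w_j(y)=\frac{K_h(x_j-y)}{EK_h(x_j-X)} .$$

By (2), the denominator of $w_j$ is at least $Bp_j$. Therefore

$$Ew_j(X)=1,\qquad p_jw_j(y)\le\kappa_{j-l}\quad(y\in C_l),\qquad\sum_jp_jw_j(y)\le\varrho .\tag{4}$$

For $s\in\{-1,1\}^N$ and $t\in[-M,M]^N$, define

$$Z_i(s,t)=\sum_jp_js_j\big(t_j-m(x_j)+(Y_i-t_j)\,w_j(X_i)\big).$$

The definition of $m_n$ gives $\sum_i(Y_i-m_n(x_j))\,w_j(X_i)=0$, even if all the weights vanish. So $\sum_iZ_i(s,t)=nF$ when $t_j=m_n(x_j)$ and $s_j$ is the sign of $m_n(x_j)-m(x_j)$. An affine function of $t$ attains its maximum over a cube at a vertex, whence

$$nF\le\max_{s\in\{-1,1\}^N,\ t\in\{-M,M\}^N}\ \sum_{i=1}^nZ_i(s,t).\tag{5}$$

For each of these $4^N$ fixed pairs $(s,t)$, the $Z_i$ are independent and identically distributed. By (4), they lie within $2M\varrho$ of a constant, and

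$$EZ_i=E\sum_jp_js_j\,w_j(X)\,\big(m(X)-m(x_j)\big).$$

Treating the cases $X\notin G$ and $X\in G$ separately, we obtain from (2) and (4)

$$EZ_i\le\beta_n:=2M\varrho\eta+\sum_{k\in Z^d}\kappa_k\,\omega\big(h(a\|k\|+r)\big).$$

Since $h\to0$, dominated convergence gives $\beta_n\to2M\varrho\eta$. Now exponentiate (5), bound the maximum by the sum, and apply Hoeffding's lemma. For every $\lambda>0$,

$$Ee^{\lambda nF}\le4^N\exp\big(n\lambda\beta_n+2n\lambda^2M^2\varrho^2\big).\tag{6}$$

*Averaging over the points.* The right side of (6) does not depend on the $x_j$. Give the vector $(x_j)$ the product law $\nu=\bigotimes_j\mu(\,\cdot\mid C_j\cap G)$. For every value of the data,

$$\int F\,d\nu=\int_G|m_n-m|\,d\mu\ge J_n-2M\eta .$$

By Jensen's inequality and Fubini's theorem,

$$Ee^{\lambda n(J_n-2M\eta)}\le\int Ee^{\lambda nF}\,d\nu .$$

Together with (6) and Markov's inequality, this yields

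$$\frac1n\log P(J_n>\varepsilon)\le\frac Nn\log4-\lambda\varepsilon+2\lambda^2M^2\varrho^2+\lambda(2M\eta+\beta_n).$$

Take $\lambda=\varepsilon/(4M^2\varrho^2)$, let $n\to\infty$, and then let $\eta\to0$. This proves (1), and hence (A). $\square$

## 3. A lemma on cells

**Lemma 1.** *For a regular kernel $K$, there is a summable family $\kappa_k\ge0$, $k\in Z^d$, such that (2) holds for all $h>0$, $x\in C_j$ and $y\in C_l$.*

**Proof.** Put $Q_k=a\,(k+(-1,1)^d)$ and $\kappa_k=B^{-1}\sup_{Q_k}K$. Then (2) follows from $(x-y)/h\in Q_{j-l}$ and $Q_0\subset S_r$. Any two points of $Q_k$ are less than $r$ apart, so $B\kappa_k\le\sup_{v+S_r}K$ for every $v\in a\,(k+[0,1)^d)$. Integrating over these disjoint cubes gives

$$Ba^d\sum_k\kappa_k\le\int\sup_{v+S_r}K\;dv<\infty .\qquad\square$$

## 4. A lemma on the design

**Lemma 2.** *If $\liminf nh^d<\infty$, there are a probability measure $\mu$ on $[0,1]^d$ and constants $c_1,c_2>0$ such that (3) holds for infinitely many $n$.*

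**Proof.** Choose $c_1>0$ and an infinite set $\Gamma$ of integers on which $n(ah)^d\le c_1$. Define integers $k_n$ and $b_n$ by

$$ah/2<2^{-k_n}\le ah,\qquad c_1/n\le2^{-db_n}<2^dc_1/n .$$

Then $b_n$ is nondecreasing, $b_n\to\infty$, and $b_n\le k_n$ on $\Gamma$. Every sequence of nonnegative integers has a nondecreasing subsequence. After thinning $\Gamma$, we may thus assume that $b_n\ge1$ and that $k_n-b_n$ is nondecreasing on $\Gamma$. Consecutive elements $n<n'$ of $\Gamma$ then satisfy

$$0\le b_{n'}-b_n\le k_{n'}-k_n .$$

So there is a set $\Lambda$ of positive integers with exactly $b_n$ elements in $\{1,\dots,k_n\}$ for every $n\in\Gamma$. Let $\mu$ be the law of

$$X=\sum_{i\in\Lambda}2^{-i}V_i,$$

where the $V_i$ are independent and uniform on $\{0,1\}^d$.

For $n\in\Gamma$, the measure $\mu$ is carried by $2^{db_n}$ half-open dyadic cubes of side $2^{-k_n}$, each of mass $2^{-db_n}$. Their diameter is at most $rh/2$, which gives the first part of (3). A cell $C_j$ meets at most $3^d$ of them, which gives the second part with $c_2=6^dc_1$. $\square$

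## 5. Appendix: Proof of Remark 3

This example is not needed for the Theorem. It imitates the Hilbert kernel $\|u\|^{-d}$, which Devroye, Györfi and Krzyżak (1998) showed to be weakly consistent without any bandwidth when $X$ has a density and $Y$ is bounded. Take

$$K(u)=\frac{1}{(e+\|u\|)^{d}\,\log^2(e+\|u\|)},\qquad h=e^{-n}.$$

The kernel is positive, bounded, radially decreasing and integrable, hence regular, and $nh^d\to0$. Let $X$ be uniform on $[0,1]^d$, let $|Y|\le M$, and let $m$ be continuous on the cube.

Fix $x$ in the cube and put $\xi_i=\|x-X_i\|^{-d}$. Since $E\xi_1=\infty$, we have $n^{-1}\sum_i\xi_i\to\infty$ almost surely. On the other hand, $P(\max_i\xi_i>nv)\le2^d/v$ for every $v>0$. In particular, with probability tending to one, all the distances $\|x-X_i\|$ lie in $[n^{-2},\sqrt d\,]$. Uniformly for $\|u\|$ in this range,

$$K_h(u)=(1+o(1))\,h^dn^{-2}\|u\|^{-d}.$$

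With probability tending to one, then, the weight $W_i$ of $Y_i$ in $m_n(x)$ is at most $2\xi_i/\sum_l\xi_l$ for all $i$. It follows that, for every $\delta>0$,

$$\max_iW_i\to0,\qquad\sum_iW_i\,I_{[\|x-X_i\|>\delta]}\to0\qquad\text{in probability}.$$

The second moment of $\sum_iW_i(Y_i-m(X_i))$ is at most $M^2E\max_iW_i$, which tends to zero by the first limit. The second limit and the continuity of $m$ give $\sum_iW_im(X_i)\to m(x)$ in probability. Thus $m_n(x)\to m(x)$ in probability for every $x$ in the cube, and $EJ_n\to0$ by bounded convergence. $\square$
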